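# Condensation in Soft Annealing above Two Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soft annealing fits a uniform mixture of $K$ spherical Gaussians to $N$ points of $\mathbb R^D$ while lowering the mode $T$ of an inverse-Gamma prior on the variances. We ask whether a large $T$ merges the components, as it does in hard annealing. It does for $D\le2$. For $D\ge3$ and $N/K$ above an explicit constant, the merged state is unstable at all large $T$. When $1\ll K\ll N$, $T\propto N/K$, and the data have a bounded positive density with finite variance, the global maximum of the posterior undergoes a condensation of Bose–Einstein type exactly when $D\ge3$. Above a temperature $T_c$, a fraction $1-T_c/T$ of the components acquire diverging variances, and the fit produced by the others stops depending on $T$. For Gaussian clusters of given weights and limited anisotropy, sufficiently separated in position or in size, this frozen fit has exactly one physical cluster per true cluster, nested ones included. We also solve the large-sample problem for one spherical Gaussian at fixed $K$. For bounded data, fixed $K$ and $D\ge3$, we locate the temperature, of order $N^{2/D}$, down to which Expectation-Maximisation remains trapped with a single active component.

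## I. Introduction

Statistical physics describes clustering as the cooling of a system of centres. In a Gaussian mixture model (GMM) with a common variance playing the role of a temperature, all centres coincide at high temperature and split through a sequence of phase transitions as it decreases [1,2]. Following these transitions with the Expectation-Maximisation (EM) algorithm [3] gives descriptions of a dataset from coarse to fine.

A common variance cannot represent clusters of different sizes at once. Kloppenburg and Tavan [4] annealed mixtures under soft constraints, and Bonnaire, Decelle and Aghanim [5] proposed *soft annealing*, where each component has its own variance and the temperature is the mode of an inverse-Gamma prior. They computed a threshold above which all components should be collapsed, and used the transitions below it to detect nested clusters. Similar priors are used in statistics to prevent degenerate variances. Chen and Tan [6] proved consistency when the penalty is $o(N)$ and the number of components is bounded. The transitions of soft annealing occur where the penalty is of order $N$, outside the scope of that theory.

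In this work, we ask what soft annealing actually does at high temperature. The answer depends on a feedback that is absent from hard annealing. A component holding $N_k$ points has a variance roughly proportional to $T/N_k$, hence a density at the data proportional to $N_k^{D/2}$, which in turn determines $N_k$. For $D>2$ this reinforcement is superlinear. We show that it destroys the collapsed phase and, for large samples from a regular density, limits the number of components that the data can keep active. The surplus accumulates in a dormant state, by the saturation mechanism familiar from Bose gases and zero-range processes [7]. Priors on the *weights* are known to empty superfluous components [8], but here the weights are fixed. To our knowledge, neither this transition nor the multi-scale estimator it produces has been described before.

Section II defines the model. Section III treats the high-temperature landscape of a finite dataset and the trapping of EM. Section IV derives the condensation transition and the exact cascade for one Gaussian cluster. Section V shows that the condensed phase recovers separated Gaussian clusters of arbitrarily different sizes.

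## II. Gaussian mixture models and soft annealing

Let $x_1,\dots,x_N\in\mathbb R^D$ and $d=D/2$. A component is a point $\xi=(\mu,s)$ of $H=\mathbb R^D\times(0,\infty)$, with density
$$g_\xi(x)=(2\pi s)^{-d}e^{-|x-\mu|^2/2s}.$$
For $K\ge2$ components, a prior strength $\lambda>0$ and a temperature $T>0$, the log-posterior is
$$\mathcal L=\sum_{i=1}^N\log\frac1K\sum_{k=1}^Kg_{\xi_k}(x_i)-2\lambda\sum_{k=1}^K\Big(\log s_k+\frac T{s_k}\Big).\tag1$$
The E-step computes
$$p_{ik}=\frac{g_{\xi_k}(x_i)}{\sum_lg_{\xi_l}(x_i)},\qquad N_k=\sum_ip_{ik},\tag2$$
and the M-step sets
$$\mu_k=\frac1{N_k}\sum_ip_{ik}x_i,\qquad s_k=\frac{S_k+4\lambda T}{DN_k+4\lambda},\qquad S_k=\sum_ip_{ik}|x_i-\mu_k|^2.\tag3$$
We have normalised $\lambda$ so that (3) is the update of [5]. A *physical cluster* is a maximal group of coinciding components. The *collapsed state* is the fixed point at which all components coincide.

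The E-step printed in [5] omits the factor $s_k^{-d}$ of $g_{\xi_k}$, and the stability matrix given there agrees with this omission. The factor cancels in hard annealing. With unequal variances it is needed for (2) to be the posterior of the mixture, and the same authors retain it in later work [9]. All our results concern (1) and its exact EM algorithm.

We use two standard facts. First, an EM step does not decrease $\mathcal L$ and maps into a compact set, so global maxima exist. Second, the fixed points are the critical points of $\mathcal L$, and the Jacobian at such a point is $I+B^{-1}\nabla^2\mathcal L$ with $B$ positive definite [3]. Hence an eigenvalue above 1 excludes a local maximum, while a fixed point with all eigenvalues below 1 is a strict local maximum.

Below, $C$ and $\kappa$ denote large and small positive constants that may change from line to line.

## III. The high-temperature phase

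For $D\ge3$, define the critical occupation
$$n_*=\frac{8\lambda}{D(D-2)}.$$

**Theorem 1.** *Fix the data, $K$ and $\lambda$. For all sufficiently large $T$:*

*(a) If $D\le2$, the collapsed state is the only fixed point.*

*(b) If $D\ge3$ and $N>Kn_*$, the collapsed state is linearly unstable and $\mathcal L$ has exactly $K$ local maxima, related by relabelling. In each, one component has $N_k>n_*$, while the other $K-1$ coincide and have $N_k<n_*$.*

For the value $\lambda=2$ used in [5], the condition in (b) holds as soon as there are six points per component.

*Proof.* In the variables $(\mu_k,v_k)$, with $v_k=T/s_k$, the EM map is smooth in $1/T$ up to $1/T=0$. Its fixed points for $T\ge1$ lie in a fixed compact set. At $1/T=0$ it sends every $\mu_k$ to the sample mean, and
$$v_k\mapsto1+Aw_k,\qquad w_k=\frac{v_k^d}{\sum_lv_l^d}=\frac{N_k}N,\qquad A=\frac{DN}{4\lambda}.\tag4$$
At a fixed point of (4), the quantity $(v_k-1)v_k^{-d}$ is independent of $k$. The Jacobian in the variables $\log v_k$ has entries $c_k(\delta_{kl}-w_l)$, where $c_k=d(1-1/v_k)$. It is similar to the symmetric matrix $\operatorname{diag}(c)-zz^{\mathsf T}$, with $z_k=\sqrt{c_kw_k}$. Its top eigenvalue therefore lies between the two largest $c_k$.

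If $d\le1$, the function $(v-1)v^{-d}$ is strictly increasing on $v>1$. The fixed point is then unique, and all $c_k<1$.

If $d>1$, this function increases up to $v_*=d/(d-1)$ and then decreases. Moreover,
$$c_k>1\iff v_k>v_*\iff N_k>n_*.$$
Since $N>Kn_*$, at least one index satisfies these conditions. If two do, as in the collapsed state, there is an eigenvalue above 1. Otherwise, after relabelling, $v_1>v_*>v_2=\dots=v_K$.

Such fixed points correspond to the solutions $r=v_1/v_2>1$ of
$$r=R(r):=\frac{(1+A)r^d+K-1}{r^d+K-1+A},$$
that is, to the zeros $r>1$ of
$$Q(r)=r^{d+1}-(1+A)r^d+(K-1+A)r-(K-1).$$
We have $Q(0)<0$, $Q(1)=0$, $Q'(1)=K-N/n_*<0$ and $Q(\infty)=\infty$. By Descartes' rule of signs, which holds for real exponents, $Q$ has at most three positive zeros counted with multiplicity. Thus exactly one exceeds 1, and $Q'>0$ there, which means $R'<1$. The eigenvalues at this fixed point are $0$, $R'(r)$ and, with multiplicity $K-2$, $c_2$. All are below 1.

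As $T\to\infty$, fixed points accumulate only at fixed points of the limiting map, and local maxima only at those without an eigenvalue above 1. Near each of the latter, the implicit function theorem gives exactly one fixed point. It is stable and, by uniqueness, has the same permutation symmetry. ∎

Once a single component holds the data, cooling does not quickly revive the others. Let the $x_i$ be independent samples from a law $P$, and write
$$m=\mathbb EX,\qquad\bar s=\mathbb E|X-m|^2/D.$$
We denote the empirical law and mean by $P_N$ and $\mathbb E_N$. Call a set of responsibilities *trapped* if $N_k\le n_*$ for all $k\ge2$.

**Theorem 2.** *Let $D\ge3$, fix $K$, $\lambda$ and $\varepsilon\in(0,1)$, and let $P$ have bounded support with $\bar s>0$. Put*
$$T_{\rm nuc}=\frac{D\bar s}{D-2}\Big(\frac{NM}{n_*}\Big)^{2/D},\qquad M=\mathbb E\,e^{|X-m|^2/2\bar s}.$$
*Almost surely, for large $N$, trapped responsibilities remain trapped under EM with any schedule satisfying $T\ge(1+\varepsilon)T_{\rm nuc}$. At $T=(1-\varepsilon)T_{\rm nuc}$, they cease to be trapped within $\lceil6/\varepsilon\rceil$ iterations.*

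*Proof.* Uniformly over trapped responsibilities and $T\ge(1-\varepsilon)T_{\rm nuc}$, the M-step gives $\mu_1=m+o(1)$ and
$$s_1\sim\bar s+\frac{4\lambda T}{DN},\qquad s_k\sim\frac{4\lambda T}{DN_k+4\lambda}\quad(k\ge2).$$
Thus $s_1/s_k\to0$. As the data are bounded, the next E-step gives
$$N_k'\sim N(s_1/s_k)^d\,\mathbb E_Ne^{|X-\mu_1|^2/2s_1}.$$
The last factor is at most $M+o(1)$, with equality when $T=o(N)$. Since $T_{\rm nuc}=o(N)$ and $Dn_*+4\lambda=4\lambda D/(D-2)$, we obtain
$$N_k'\le\big[(T_{\rm nuc}/T)^d+o(1)\big]\varphi(N_k),\qquad\varphi(n)=n_*\Big(\frac{Dn+4\lambda}{Dn_*+4\lambda}\Big)^d,$$
again with equality when $T=o(N)$.

The function $\varphi$ is increasing with $\varphi(n_*)=n_*$, which proves the first claim. It is also convex with $\varphi'(n_*)=1$, so $\varphi(n)\ge n$. At $T=(1-\varepsilon)T_{\rm nuc}$ this gives $N_k'\ge N_k+\varepsilon\varphi(0)$, and $\varphi(0)=n_*(1-2/D)^d>n_*/6$. ∎

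## IV. Phase transitions in the large-sample limit

We now turn to global maxima. In this section and the next, $P$ has a bounded, everywhere positive density $p$, and $\bar s<\infty$. We let $N\to\infty$ with $\lambda$ and the reduced temperature
$$\theta=2\lambda KT/N$$
fixed. Either $K$ is fixed, or $1\ll K\ll N$, meaning $K\to\infty$ and $K/N\to0$. In both cases $T\to\infty$. All limits hold almost surely.

Put $\tau=\theta/K$. We encode a configuration by the measure $\nu=\tau\sum_k\delta_{\xi_k}$, and write $f_\nu=\int g_\xi\,d\nu$. Up to an additive constant, $\mathcal L/N$ equals
$$J_N(\nu)=\mathbb E_N\log f_\nu-\int\rho_T\,d\nu,\qquad\rho_T(s)=\frac{1-y+y\log y}s,\quad y=\frac sT.\tag5$$
The penalty $\rho_T$ is non-negative, vanishes at $s=T$, and tends to $1/s$ as $T\to\infty$. This suggests the limiting functional
$$J(\nu)=\mathbb E\log f_\nu-\int s^{-1}d\nu.\tag6$$
If $K\to\infty$, let $\mathcal M$ be the set of positive measures on $H$ of mass at most $\theta$. If $K$ is fixed, let $\mathcal M$ be the set of measures $\tau\sum_{k\le j}\delta_{\xi_k}$ with $j\le K$.

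**Lemma 3.** *Let $\nu_N$ encode global maxima of $\mathcal L$. Every subsequence has a further subsequence along which $\nu_N$ converges vaguely to a maximiser $\nu$ of $J$ on $\mathcal M$. Along it, $f_{\nu_N}\to f_\nu$ in $L^1(P)$, and for each $R$ the restrictions of $\nu_N$ to $\{s\le R\}$ are tight.*

*Proof.* We first control narrow components by counting sample points, in the spirit of [6]. The Vapnik–Chervonenkis relative deviation inequality [10, Theorem 5.1] and the Borel–Cantelli lemma give, for large $N$ and all balls $B$,
$$P_N(B)\le2P(B)+C\log N/N.\tag7$$
If $s_k\le1$ and $T\ge2$, Eq. (3) gives $DN_ks_k\ge S_k+4\lambda$. By Markov's inequality, the ball $B_k$ of centre $\mu_k$ and radius $\sqrt{2Ds_k}$ then carries at least half of $N_k$. Hence
$$\frac{2\lambda}{Ds_k}\le\frac{N_k}2\le NP_N(B_k)\le C(Ns_k^d+\log N).\tag8$$
It follows that $s_k\ge\kappa N^{-1/(d+1)}$ for all $k$. Since $g_\xi$ is a superposition of indicators of balls, (7) yields, uniformly in $k$,
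$$\mathbb E_Ng_{\xi_k}\le2\mathbb Eg_{\xi_k}+Cs_k^{-d}\log N/N=2\mathbb Eg_{\xi_k}+o(1).\tag9$$

Next we bound $J_N(\nu_N)$ from below. The supremum of $J$ is approached by finitely supported measures. Indeed, one can restrict to compact sets by monotone convergence, then discretise using $|\log f|\le C(1+|x|^2)$. Round the masses of such a measure down to multiples of $\tau$, and place the remaining components at $s=T$. The law of large numbers gives
$$\liminf J_N(\nu_N)\ge\sup_{\mathcal M}J.\tag{10}$$

For the upper bound, note that $\mathbb Eg_\xi\le\sup p$. By (9) and Jensen's inequality, $\mathbb E_N\log f_{\nu_N}\le C$. Thus $\int\rho_T\,d\nu_N\le C$, and $\nu_N\{s<\varepsilon\}\le C\varepsilon$ for $\varepsilon\le1$. On $\{s\ge\varepsilon\}$, the function $\mathbb Eg_\xi$ vanishes at infinity.

Pass to a vague limit $\nu\in\mathcal M$. Given $\eta>0$, the preceding bounds provide a continuous compactly supported cutoff $0\le\chi\le1$ such that $f_{(1-\chi)\nu_N}$ has mean at most $\eta$ under both $P$ and $P_N$ for large $N$. Also $f_{\chi\nu_N}\to f_{\chi\nu}$ uniformly. This proves the $L^1(P)$ convergence and, for every $\delta>0$,
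$$\limsup\mathbb E_N\log f_{\nu_N}\le\mathbb E\log(f_\nu+\delta)+\eta/\delta.$$
Let $\eta\to0$ and then $\delta\to0$. Since $\liminf\int\rho_T\,d\nu_N\ge\int s^{-1}d\nu$, comparison with (10) shows that $\nu$ is a maximiser and that $\int\rho_T\,d\nu_N\to\int s^{-1}d\nu$. The measures $\rho_T\nu_N$ are therefore tight. The last claim follows because $\rho_T\ge1/(2R)$ on $\{s\le R\}$ for large $N$. ∎

Mass can thus be lost only through variances that diverge. We call such components *dormant*. Precisely, if $z_N(R)$ is the proportion of components with $s_k>R$, we say that the dormant fraction is $z$ when
$$\lim_{R\to\infty}\limsup_{N\to\infty}|z_N(R)-z|=0.$$
For a maximiser $\nu$, let $\mathbb E_\xi$ denote expectation under $P$ reweighted in proportion to $g_\xi/f_\nu$. This describes the data assigned to a component at $\xi$.

**Theorem 4.** *Let $1\ll K\ll N$, and consider global maxima of $\mathcal L$.*

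*(a) If $D\le2$, the dormant fraction is zero for every $\theta$.*

*(b) If $D\ge3$, there is $\theta_c\in(0,D\bar s/(D-2)]$, depending only on $P$, such that the dormant fraction is*
$$\max(0,\,1-\theta_c/\theta).$$
*For $\theta\ge\theta_c$, the maximisers of $J$ do not depend on $\theta$ and share one function $f_\nu=f_*$. The fitted density converges in $L^1(P)$ to $f_*/\theta$. For each of these maximisers and $\nu$-almost every $\xi$,*
$$\mathbb E_\xi X=\mu,\qquad\mathbb E_\xi|X-\mu|^2=(D-2)s.\tag{11}$$

*Proof.* By strict concavity of the logarithm, all maximisers on $\mathcal M$ have the same $f=f_\nu$. They therefore have the same mass $M_\theta=\int f$. Components with $s\ge R$ contribute $O(R^{-d})$ to the integral of $f$ over any fixed ball, so $\nu\{s<R\}\to M_\theta$ uniformly over maximisers. By Lemma 3, the dormant fraction is $1-M_\theta/\theta$.

To find $M_\theta$, we use the gradient function of mixture theory [11],
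$$\Psi(\xi)=s\,\mathbb E[g_\xi/f].\tag{12}$$
Put $\alpha=(1-\int s^{-1}d\nu)/\theta$. Differentiating $J$ along the segments from $\nu$ to $0$ and to $\theta\delta_\xi$, by monotone convergence, gives
$$\alpha\ge0,\qquad\Psi(\xi)\le1+\alpha s\quad\text{for all }\xi\in H.\tag{13}$$
Since $\int s^{-1}\Psi\,d\nu=1$, integrating (13) against $s^{-1}d\nu$ gives $\alpha\theta\le\alpha M_\theta$. But $M_\theta\le\theta$. Hence equality holds in (13) $\nu$-almost everywhere, and either $\alpha=0$ or $M_\theta=\theta$.

The function $\Psi$ is smooth, because it is finite everywhere and derivatives of $g_\xi$ are locally dominated by wider Gaussians. At a point of equality, the gradient of $\Psi-\alpha s$ vanishes. This reads
$$\mathbb E_\xi X=\mu,\qquad s^{-1}\Psi(\xi)\,\mathbb E_\xi|X-\mu|^2=D-2+D\alpha s.\tag{14}$$
The left side of the second identity is positive. If $D\le2$, this forces $\alpha>0$, and (a) follows.

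If $D\ge3$, integrating (14) gives
$$(D-2)M_\theta\le\int s^{-1}\Psi(\xi)\,\mathbb E_\xi|X-m|^2\,d\nu=D\bar s.$$
For $\theta>D\bar s/(D-2)$ the mass constraint is therefore slack, and by concavity $\nu$ maximises $J$ over all finite measures. All such unconstrained maximisers share one function $f_*$, whose integral we call $\theta_c$. For $\theta\ge\theta_c$ they are exactly the maximisers on $\mathcal M$. For $\theta<\theta_c$, a slack constraint would produce an unconstrained maximiser of the wrong mass. Thus $M_\theta=\min(\theta,\theta_c)$. Finally, unconstrained maximisers have $\alpha=0$, so (14) reduces to (11). ∎

The multiplier $\alpha$ acts as a chemical potential, pinned at zero in the condensed phase. We call an unconstrained maximiser of $J$ a *frozen state*. By (11), the mean eigenvalue of the weighted covariance of each of its components is $1-2/D$ times the variance of that component, whatever the law $P$.

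At fixed $K$, components can only become dormant in whole numbers. For one spherical cluster, the resulting cascade can be solved exactly.

**Theorem 5.** *Let $P=\mathcal N(m,\bar sI)$, and fix $K$ and $t=4\lambda T/(DN)$. For $D\le2$, put $j=K$. For $D\ge3$, define $t_0=\infty$, $t_K=0$ and*
$$t_j=\bar s\,\frac{j^{-2/D}-(j+1)^{-2/D}}{(j+1)^{1-2/D}-j^{1-2/D}}\qquad(1\le j<K).$$
*These numbers decrease strictly; suppose that $t_j<t<t_{j-1}$. As $N\to\infty$, exactly $j$ components of a global maximum converge to $(m,\bar s+jt)$, and the variances of the others diverge.*

*Proof.* By Lemma 3, it suffices to identify the maximisers of $J$ on $\mathcal M$. Take one, with responsibilities $r_k(x)$, and put
$$w_k=\mathbb Er_k,\qquad a_k=\mathbb E[r_k|X-\mu_k|^2]/D.$$
By stationarity, $\mu_k$ is the mean of the density $q_k=pr_k/w_k$, and $s_k=(a_k+t)/w_k$. In particular $\sum_ka_k\le\bar s$, with equality only if all $\mu_k=m$.

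The entropy of $q_k$ is at most the Gaussian value $d\log(2\pi ea_k/w_k)$. Using $f_\nu/(\tau p)=g_{\xi_k}/(w_kq_k)$, the relation $\tau=dt$ and Jensen's inequality, we obtain
$$J(\nu)-\mathbb E\log(\tau p)\le\sum_kw_k\log\frac{h(a_k/t)}{w_k}\le\log\sum_kh(a_k/t),\qquad h(u)=\Big(\frac u{1+u}\Big)^d.\tag{15}$$

We maximise $\sum_{k\le K}h(u_k)$ over $u_k\ge0$ with $\sum_ku_k\le\bar s/t$. The constraint is saturated. For $d\le1$, $h$ is strictly concave, so all $K$ entries are equal.

For $d>1$, suppose that a maximiser has entries $0<u_1<u_2$. Set
$$y=\log\frac{u_2}{u_1}>z=\log\frac{1+u_2}{1+u_1}>0.$$
Since $h'(u)=du^{d-1}(1+u)^{-d-1}$, the condition $h'(u_1)=h'(u_2)$ reads $(d-1)y=(d+1)z$. Then
$$(u_2-u_1)\frac{h''(u_1)+h''(u_2)}{h'(u_1)}=2(d-1)\sinh y-2(d+1)\sinh z>0,$$
because $\sinh y/y$ is increasing. This contradicts maximality, so all positive entries are equal.

The right side of (15) is thus at most $\log\max_{j\le K}j[\bar s/(\bar s+jt)]^d$. This value is attained by $j$ components at $(m,\bar s+jt)$. Equality forces $\mu_k=m$, $a_k=\bar s/j$ and $w_k=1/j$, so there are no other maximisers.

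For $d>1$, the choice $j+1$ beats $j$ exactly when $t<t_j$. By Cauchy's mean value theorem, $t_j=\bar s/[(d-1)x]$ for some $x\in(j,j+1)$, so the $t_j$ decrease. ∎

A cluster with no internal structure thus produces $K-1$ first-order transitions when $D\ge3$, and none when $D\le2$. For example, $t_j=\bar s/\sqrt{j(j+1)}$ when $D=4$.

## V. Multi-scale clustering in the condensed phase

The frozen state involves no reference length, so it can treat all scales alike. The appropriate notion of separation is the hyperbolic distance on $H$,
$$\cosh\operatorname{dist}(\xi,\xi')=\frac{|\mu-\mu'|^2+s+s'}{2\sqrt{ss'}}.$$
It is invariant under translations and dilations, and its closed balls are compact. It is large for distant clusters, and also for concentric clusters of very different sizes.

We write the covariance of a cluster as $r^2\Sigma$ with $\operatorname{tr}\Sigma=D-2$, and require all eigenvalues of $\Sigma$ to lie in $(0,1)$. This covers spherical clusters for every $D\ge3$, and every non-degenerate covariance for $D=3$.

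**Theorem 6.** *Let $D\ge3$ and $\varepsilon>0$. Fix positive weights $w_1,\dots,w_q$ summing to 1, and shapes $\Sigma_1,\dots,\Sigma_q$ as above. There is $\Delta$ such that the following holds for*
$$P=\sum_{a=1}^qw_a\,\mathcal N(m_a,r_a^2\Sigma_a)$$
*whenever the points $\zeta_a=(m_a,r_a^2)$ are at mutual distances at least $\Delta$.*

*(a) The frozen state is unique and has exactly $q$ atoms $\xi_a^*=(\mu_a^*,s_a^*)$:*
$$\nu_*=\sum_a\omega_as_a^*\delta_{\xi_a^*},\qquad\operatorname{dist}(\xi_a^*,\zeta_a)<\varepsilon,\qquad|\omega_a-w_a|<\varepsilon.$$

*(b) Let $\theta\ge\theta_c$ and $1\ll K\ll N$. Almost surely, for large $N$, every global maximum of $\mathcal L$ consists of $q$ groups of exactly coinciding components, converging to the $\xi_a^*$, and of dormant components. The dormant components have $s_k/T\to1$ uniformly, and together hold $o(N)$ points.*

By Theorem 4, any $\theta\ge D\bar s/(D-2)$ is admissible, so choosing $\theta$ requires only an upper bound on the total variance.

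*Proof of (a).* It suffices to consider a sequence of mixtures whose mutual distances tend to infinity. Let $p_a$ and $\mathbb E_a$ refer to cluster $a$, and define
$$\psi_a(\xi;\xi')=\frac s{s'}\,\mathbb E_a[g_\xi/g_{\xi'}].$$
By *chart $a$* we mean the translated and dilated coordinates in which $\zeta_a=(0,1)$. In this chart, $\psi_a$ does not change along the sequence.

*One cluster.* Let $\gamma_j$ be the eigenvalues of $\Sigma_a$, and put $\beta_j=1/\gamma_j-1>0$. In principal axes,
$$\psi_a(\xi;\zeta_a)=s\prod_{j=1}^D\frac{\exp[-\beta_j\mu_j^2/2(1+\beta_js)]}{\sqrt{\gamma_j(1+\beta_js)}}.$$
For each $s$ this is largest at $\mu=0$. There its logarithm has negative second derivative in $\log s$, and its first derivative at $s=1$ is $1-\frac12\sum_j(1-\gamma_j)=0$. Thus $\psi_a(\cdot\,;\zeta_a)$ has a unique, non-degenerate maximum at $\zeta_a$, equal to 1.

Choose a small closed ball $U_a$ about $\zeta_a$ on which $s>\max_j\gamma_j$. In chart $a$,
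$$p_a(x)\Big/\inf_{\xi'\in U_a}g_{\xi'}(x)\le Ce^{-\kappa|x|^2/2}.\tag{16}$$
For $\xi'\in U_a$, it follows that
$$\psi_a(\xi;\xi')\le Cs(1+\kappa s)^{-d}e^{-\kappa|\mu|^2/2(1+\kappa s)}.\tag{17}$$
Because $d>1$, this tends to zero as $\operatorname{dist}(\xi,\zeta_a)\to\infty$.

*A candidate.* Maximise $J$ over the measures $\sum_a\omega_as_a\delta_{\xi_a}$ with $\xi_a\in U_a$ and $\omega_a\in[w_a/2,2w_a]$. Write $f=\sum_af_a$, where $f_a=\omega_as_ag_{\xi_a}$. For $b\ne a$, (17) gives
$$\mathbb E_a[f_b/f_a]=(\omega_b/\omega_a)\,\psi_a(\xi_b;\xi_a)\to0$$
uniformly. Hence $J=\sum_a(w_a\mathbb E_a\log f_a-\omega_a)+o(1)$. Up to a constant, term $a$ reads in its own chart
$$w_a\Big[\log\omega_a-(d-1)\log s_a-\frac{D-2+|\mu_a|^2}{2s_a}\Big]-\omega_a.$$
Its unique maximum is at $\omega_a=w_a$, $\xi_a=\zeta_a$. The best candidate $\nu_*$ converges to these values, so it is eventually interior. Its gradient function (12) then satisfies $\Psi(\xi_a^*)=1$ and $\nabla\Psi(\xi_a^*)=0$.

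*Global optimality.* Decompose $\Psi=\sum_b\Psi_b$, where
$$\Psi_b(\xi)=w_bs\,\mathbb E_b[g_\xi/f]\le2\psi_b(\xi;\xi_b^*).$$
By (17), there is a fixed $R$ such that $\Psi<1$ outside the balls of radius $R$ about the $\zeta_a$.

Consider the ball about $\zeta_a$, in chart $a$. Since $f_a/f\to1$ in probability under $p_a$, (16) and dominated convergence give $\Psi_a\to\psi_a(\cdot\,;\zeta_a)$ in $C^2$. For $b\ne a$, (17) gives $\Psi_b\to0$ in $C^2$, because the derivatives of $sg_\xi$ on this ball are dominated by a multiple of one wider Gaussian. Hence $\xi_a^*$ is eventually the unique, non-degenerate maximum of $\Psi$ on the ball.

Thus $\Psi\le1$ on $H$, with equality only at the $\xi_a^*$. For any finite measure $\nu$ with $J(\nu)>-\infty$, the inequality $\log u\le u-1$ now yields
$$J(\nu)-J(\nu_*)\le\int(\Psi-1)s^{-1}d\nu\le0.$$
Equality forces $\nu$ to be supported on the $\xi_a^*$, with $f_\nu=f$. Distinct Gaussians are linearly independent, so $\nu=\nu_*$. ∎

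*Proof of (b).* Now $P$ is fixed. By Lemma 3 and (a), $\nu_N\to\nu_*$ vaguely. Put $f_N=f_{\nu_N}$ and $f_N^{(k)}=f_N-\tau g_{\xi_k}$. Let $\Psi_N$ and $\Psi_N^{(k)}$ be the corresponding functions (12), with $\mathbb E_N$ in place of $\mathbb E$.

Each $U_a$ carries a mass bounded away from zero, and $\tau\to0$. Therefore, for large $N$ and all $k$,
$$f_N\ge f_N^{(k)}\ge\underline f:=\kappa\max_a\inf_{\xi\in U_a}g_\xi.$$
Let $F(x)=\sup_{|x'-x|\le1}1/\underline f(x')$. The variances in $U_a$ strictly exceed those of cluster $a$. Hence $pF$ is bounded, and $\mathbb EF^{1+\delta}<\infty$ for some $\delta>0$. In particular,
$$\max_{i\le N}F(x_i)=O(N^{1/(1+\delta)}).$$

*No variance tends to zero.* Suppose that $s_k\to0$ along a subsequence. Equation (3) gives $\Psi_N(\xi_k)=s_kN_k/(2\lambda T)\ge1/D$. On the other hand, the ball $B_k$ of (8) carries half of $N_k$ and has vanishing diameter, so
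$$\Psi_N(\xi_k)\le Cs_k^{1-d}P_N(B_k)\inf_{B_k}F.$$
If $P(B_k)\ge\log N/N$, then by (7) the right side is at most $Cs_k^{1-d}\int_{B_k}pF\le Cs_k$. Otherwise $NP_N(B_k)\le C\log N$, and (8) gives $s_k\ge\kappa/\log N$. Since $B_k$ contains a data point, the right side is then at most $C(\log N)^dN^{-1}\max_iF(x_i)$. Both bounds tend to zero, a contradiction.

The variances are thus bounded below. With the tightness in Lemma 3, this shows that $f_N$ and $f_N^{(k)}$ converge to $f_*$ uniformly in $x$ and $k$. Their reciprocals are dominated by $F$. The law of large numbers then gives $\Psi_N,\Psi_N^{(k)}\to\Psi$ in $C^2$ on compact subsets of $H$, uniformly in $k$.

*No component is stray.* Moving component $k$ to variance $T$ cannot increase $J_N$. Since $\rho_T(T)=0$,
$$\tau\rho_T(s_k)\le\mathbb E_N\log\frac{f_N}{f_N^{(k)}}\le\tau\,\mathbb E_N\frac{g_{\xi_k}}{f_N^{(k)}}.$$
By (5), this says that
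$$\Psi_N^{(k)}(\xi_k)\ge1-y_k+y_k\log y_k,\qquad y_k=s_k/T.\tag{18}$$
Consider any sequence of components. If it converges in $H$, then $y_k\to0$ and its limit satisfies $\Psi\ge1$. The limit is therefore one of the $\xi_a^*$.

If it leaves every compact set, then $s_kg_{\xi_k}$ is bounded and tends to zero locally uniformly, because $d>1$ and $s_k$ is bounded below. Hence $\Psi_N^{(k)}(\xi_k)\le\mathbb E_N[s_kg_{\xi_k}F]\to0$, and (18) forces $y_k\to1$. These components together hold a proportion at most $C\theta T^{-d}\,\mathbb E_NF=o(1)$ of the data.

*Each group coincides.* Every component is a critical point of the same function $\Psi_N/s-\rho_T$. This function converges locally in $C^2$ to $(\Psi-1)/s$, whose Hessian at $\xi_a^*$ is negative definite. For large $N$ it has only one critical point in a fixed neighbourhood of $\xi_a^*$, so all components in that neighbourhood are equal. ∎

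## VI. Conclusions

Soft annealing with exact responsibilities has critical dimension two. On the line and in the plane, a high temperature collapses the mixture. In higher dimension, with enough points per component, it breaks the symmetry between components. For $1\ll K\ll N$ and data with a bounded positive density and finite variance, heating beyond $\theta_c$ only transfers components to the dormant state, and the fit becomes no coarser. For separated Gaussian clusters of admissible shape, this frozen fit identifies all clusters at a single temperature, whatever the ratios of their sizes. The variance of a spherical cluster is then overestimated by a factor close to $D/(D-2)$, which can be removed afterwards.

Theorems 4–6 concern global maxima. Theorem 2 shows that, for bounded data and fixed $K$, plain EM can stay trapped far below the temperature scale $T\propto N$ of these transitions. Since $J$ is concave, maximising it directly may be a better route to the frozen state. Two questions remain open: an algorithm of this kind with finite-sample guarantees, and an explicit value for the separation $\Delta$, which our compactness argument does not provide.
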